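\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\hb}{\widehat{\bm{\beta}}_{\lambda}^{(c)}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bP}{\bm{P}_n}
\newcommand{\bA}{\bm{A}_n}
\newcommand{\bV}{\bm{V}_n}
\newcommand{\bS}{\bm{\Sigma}_n}
\newcommand{\eqL}{\overset{\mathcal L}{\approx}}

\title{Robust Rayleigh regression under arbitrarily correlated speckle:\\
a necessary and sufficient condition for asymptotic normality}
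\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pixels of a Synthetic Aperture Radar (SAR) image are strongly correlated, but the asymptotic distribution of the minimum density power divergence estimators for Rayleigh regression has been derived for independent observations. In this paper the complex Gaussian speckle may have any correlation matrix $\bP$, with no assumption of stationarity, mixing or summability. The estimators are shown to be consistent if and only if $N_n=n^2/\|\bP\|_F^2$ tends to infinity and, when the estimating function is square integrable, their exact rate is $\sqrt{N_n}$. For the exponential, Rayleigh and type I extreme value scales, and for all the powers of the response between them, they are asymptotically normal if and only if the ratio of the spectral norm of $\bP$ to its Frobenius norm tends to zero. The condition is sufficient in every scale with a square integrable estimating function. Its necessity, which is false for general functions of Hermite rank two, is deduced from a bound for the lower tail of the estimating function that holds for every correlation matrix. Non-normal limits are also described. For the parameter of a homogeneous region, the loss of efficiency with respect to maximum likelihood is never larger than under independence.
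\end{abstract}

\noindent\textbf{Keywords:} density power divergence, Gaussian subordination, Laguerre polynomials, Rayleigh regression, SAR imagery, speckle correlation.

\section{Introduction}\label{sec-intro}

When speckle is fully developed, the return recorded by a Synthetic Aperture Radar (SAR) is a circular complex Gaussian field (Oliver and Quegan, 2004). The magnitude of a pixel is then a Rayleigh variable and its intensity an exponential one, which is the basis of the regression model of Palm et al.\ (2019). Since images contain outlying pixels, the minimum density power divergence (DPD) estimators of Basu et al.\ (1998) and Ghosh and Basu (2013) are a natural alternative to the maximum likelihood estimator (MLE).

Mart\'in (2026) studied these estimators when the divergence, with tuning parameter $\lambda$, is computed for the power $T^c$ of the intensity. The exponents $c=1$, $c=\frac12$ and $c=0$ (the logarithm) give the exponential, Rayleigh and type I extreme value models. Theorem 3.1 of that paper establishes asymptotic normality for independent observations and $c<1+\frac1{2\lambda}$, under additional regularity conditions if $c>1$. In the image analysed there, however, the correlation between adjacent intensities lies between $0.74$ and $0.81$. This raises the question of which correlation structures preserve consistency and asymptotic normality.

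The existing theory gives partial answers. M-estimators have been studied for mixing spatial errors (Lahiri and Zhu, 2006) and for stationary errors with long memory (Beran, 1991; Koul, 1992). In the present model the estimating function is a sum of functions of Hermite rank two of Gaussian vectors. For stationary sequences such sums are asymptotically normal if the correlations are square summable (Breuer and Major, 1983; Arcones, 1994), and they can have non-normal limits otherwise (Dobrushin and Major, 1979; Taqqu, 1979). Central limit theorems for stationary processes and fields without summability are given in Buchmann and Chan (2009) and Maini and Nourdin (2024). Stationarity is removed in Bardet and Surgailis (2013), who require bounded row sums of squared correlations and decay away from the diagonal, and in Delattre and Roquain (2016), who require the second order term of the covariance to vanish. These are sufficient conditions. For an arbitrary correlation matrix, necessary and sufficient conditions are known for the law of large numbers (Azriel and Schwartzman, 2015; Delattre and Roquain, 2016) and for the asymptotic normality of quadratic forms (see Viitasaari, 2015). The latter covers the MLE. It does not cover the minimum DPD estimators, whose limits may involve all the terms of an infinite orthogonal expansion.

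This paper treats every correlation matrix. Consistency is characterized in Theorem~\ref{thm-cons}. The main result, Theorem~\ref{thm-main}, gives the exact rate and proves asymptotic normality whenever the largest eigenvalue of the correlation matrix is negligible with respect to its Frobenius norm. It also proves that this condition is necessary for $0\le c\le1$, a range which contains the three models. For the identity matrix it yields Theorem 3.1 of Mart\'in (2026), without the additional conditions for $c>1$. Under a homogeneity condition, satisfied by stationary speckle whenever the estimator is consistent, the necessity extends to all $c<1+\frac1{2\lambda}$ and the non-normal limits are identified (Theorem~\ref{thm-limit}). For independent observations, the remaining exponents for which the estimator is defined are covered by Proposition~\ref{prp-stable}. Finally, independence is shown to be a least favourable case for the efficiency of the robust estimators in a homogeneous region (Proposition~\ref{prp-eff}).

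The proof of sufficiency adapts the second order Poincar\'e inequality of Chatterjee (2009) and Nourdin et al.\ (2009), and the separation of large and small eigenvalues is familiar from the theory of quadratic forms (Nourdin and Poly, 2012). The main new ingredient is the one-sided exponential bound of Lemma~\ref{lem-tail}, on which the necessity rests. It is obtained with a Brownian martingale, a method which goes back to Cirel'son et al.\ (1976), each eigenvector being given its own clock. Concentration bounds for bounded functions of the coordinates of a nonsingular Gaussian vector can be found in Zou and Vershynin (2026). The bound needed here has to be uniform over all correlation matrices, singular ones included.

Section~\ref{sec-model} describes the model, Section~\ref{sec-mdpde} states the limit theorems and Section~\ref{sec-eff} deals with efficiency. Section~\ref{sec-concl} lists what remains open, and the Appendix contains the proofs.

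\section{The model and the correlation of the speckle}\label{sec-model}

\subsection{Log-linear exponential regression}

For each $n$, let $\bm\xi=(\xi_1,\ldots,\xi_n)^\top$ be a centred circular complex Gaussian vector with
\[
\E[\xi_i\overline{\xi_l}]=\rho_{il},\qquad \rho_{ii}=1 .
\]
The matrix $\bP=(\rho_{il})$ is any Hermitian positive semidefinite matrix with unit diagonal, and the matrices for different values of $n$ need not be related. The observed intensities are
\begin{equation}\label{eq-model}
T_i=\theta_iW_i,\qquad W_i=|\xi_i|^2,\qquad \log\theta_i=\bx_i^\top\bb,\qquad i=1,\ldots,n,
\end{equation}
where $\bb\in\mathbb R^{k+1}$ is fixed and the nonrandom vectors $\bx_i^\top=(1,x_{i1},\ldots,x_{ik})$, which may depend on $n$, are the rows of $\mathbb X$. Thus $T_i$ is exponential with mean $\theta_i$, $T_i^{1/2}$ is Rayleigh, and the correlation between $T_i$ and $T_l$ is $|\rho_{il}|^2$. Independent observations correspond to $\bP=\bm I_n$.

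The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. Two conditions on the design are assumed in all the results.
\begin{itemize}
\item[(C1)] $\|\bx_i\|\le M$ for all $i$ and $n$, for some constant $M$.
\item[(C2)] The smallest eigenvalue of $\frac1n\mathbb X^\top\mathbb X$ is bounded away from zero for large $n$.
\end{itemize}
They are implied by the conditions with the same names in Mart\'in (2026), where the convergence of some matrices is also required.

\subsection{Two summaries of the correlation matrix}

Let
\begin{equation}\label{eq-summ}
s_n=\|\bP\|_F=\Big(\sum_{i,l}|\rho_{il}|^2\Big)^{1/2},\qquad
N_n=\frac{n^2}{s_n^2},\qquad \delta_n=\frac{\|\bP\|}{s_n}.
\end{equation}
The mean of $W_1,\ldots,W_n$ has variance $1/N_n$, so that $N_n\in[1,n]$ is its equivalent number of looks. The number $\delta_n^2\in(0,1]$ is the proportion of that variance due to the first principal component of $\bm\xi$. From $s_n^2\le\|\bP\|\operatorname{tr}\bP$ it follows that
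\begin{equation}\label{eq-Ndelta}
N_n\ge\delta_n^{-2}.
\end{equation}
Hence $\delta_n\to0$ implies $N_n\to\infty$. The converse fails. If $\rho_{il}=n^{-1/2}$ for all $i\ne l$, then $N_n\sim n/2$ and $\delta_n^2\to\frac12$.

\section{Minimum density power divergence estimators}\label{sec-mdpde}

\subsection{Estimating equations and consistency}

Let $\lambda>0$, $c<1+\frac1\lambda$ and $a=(1-c)\lambda>-1$. Let $Z_i=T_i^c$ if $c\neq0$ and $Z_i=\log T_i$ if $c=0$, with marginal density $f_{Z_i}(\cdot;\bm b)$ when the parameter is $\bm b$. The DPD criterion is
\[
\frac1n\sum_{i=1}^n\Big\{\int f_{Z_i}^{1+\lambda}(z;\bm b)\,dz-\frac{1+\lambda}{\lambda}f_{Z_i}^\lambda(Z_i;\bm b)\Big\}.
\]
It involves only the marginal distributions, so that it is computed without knowing $\bP$. By Proposition 3.1 of Mart\'in (2026) and its proof, its gradient is a negative constant times
\begin{equation}\label{eq-u}
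\bm u(\bm b)=\sum_{i=1}^ne^{-c\lambda\bx_i^\top\bm b}\,\bx_i\,h\big(T_ie^{-\bx_i^\top\bm b}\big),\qquad
h(w)=(w-1)w^ae^{-\lambda w}-e_c(\lambda).
\end{equation}
The constants of that paper are
\[
e_c(\lambda)=-\frac{c\lambda\,\Gamma(a+1)}{(1+\lambda)^{a+2}},\qquad
j_c(\lambda)=\frac{(c^2\lambda^2+a+1)\Gamma(a+1)}{(1+\lambda)^{a+3}}>0,\qquad
\omega_c(\lambda)=\frac{j_c(2\lambda)-e_c^2(\lambda)}{j_c^2(\lambda)},
\]
the last one being defined for $c<1+\frac1{2\lambda}$. For $\lambda=0$, $h(w)=w-1$ and $\bm u$ has a unique zero. It is called the MLE here, although it maximizes the likelihood written under independence.

\begin{theorem}\label{thm-cons}
Let $\lambda>0$ and $c<1+\frac1\lambda$. There is a consistent sequence of estimators which solves $\bm u(\bm b)=\bm0$ with probability tending to one if and only if $N_n\to\infty$. In that case there is $r_0>0$ such that, with probability tending to one, the equation has exactly one solution in the ball $\|\bm b-\bb\|\le r_0$. This solution minimizes the DPD criterion on the ball, and it is the solution closest to the MLE.
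\end{theorem}

From now on $\hb$ denotes this solution. Any other consistent sequence of solutions agrees with it with probability tending to one.

\subsection{Asymptotic distribution}

Let $c<1+\frac1{2\lambda}$, let $W$ be a standard exponential variable, and let $L_0=1,\ L_1(w)=1-w,\ldots$ be the Laguerre polynomials, which are orthonormal for the distribution of $W$. Define
\begin{equation}\label{eq-Omega}
\ell_m=\E[h(W)L_m(W)],\qquad
\Omega_{c,\lambda}(r)=\frac1{j_c^2(\lambda)}\sum_{m\ge1}\ell_m^2\,r^m,\quad 0\le r\le1 .
\end{equation}
By (P1) and (P2) of the Appendix, $\ell_0=0$, $\ell_1=-j_c(\lambda)$ and $\Omega_{c,\lambda}(1)=\omega_c(\lambda)$, and the coefficients have the generating function
\[
\sum_{m\ge1}\ell_mz^m=\frac{\Gamma(a+1)(1-z)^a\,[(1-c\lambda)(1-z)-1]}{[1+\lambda(1-z)]^{a+2}}-e_c(\lambda).
\]
With $d_i=\theta_i^{-c\lambda}$, let
\begin{equation}\label{eq-Sigma}
\bA=\frac1n\sum_{i=1}^nd_i\bx_i\bx_i^\top,\qquad
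\bS=\bA^{-1}\Big[\frac1{s_n^2}\sum_{i,l}d_id_l\,\Omega_{c,\lambda}(|\rho_{il}|^2)\,\bx_i\bx_l^\top\Big]\bA^{-1}.
\end{equation}
The matrices $\bS$ are bounded, because $\Omega_{c,\lambda}(r)\le\omega_c(\lambda)r$, but they need not converge. For two sequences of random vectors which are bounded in probability, the symbol $\eqL$ means that the difference of their characteristic functions tends to zero at every point. Equivalently, if one of them converges in law along a subsequence, the other one has the same limit along it.

\begin{theorem}\label{thm-main}
Let $\lambda>0$, $c<1+\frac1{2\lambda}$ and $N_n\to\infty$, and write $\bV=\sqrt{N_n}\,(\hb-\bb)$.
\begin{enumerate}
\item[a)] The sequence $\bV$ is bounded in probability, and none of its subsequences converges in probability to a constant.
\item[b)] If $\delta_n\to0$, then $\bV\eqL\mathcal N(\bm0,\bS)$.
\item[c)] Let $0\le c\le1$. If a subsequence of $\bV$ converges in law to a normal distribution, with any mean and any covariance matrix, singular or not, then $\delta_n\to0$ along that subsequence.
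\end{enumerate}
\end{theorem}

By (\ref{eq-Ndelta}), the only assumption on the correlation in part b) is $\delta_n\to0$. For $\bP=\bm I_n$ one has $N_n=n$, $\delta_n=n^{-1/2}$ and
\[
\bS=\omega_c(\lambda)\bA^{-1}\bm B_n\bA^{-1},\qquad \bm B_n=\frac1n\sum_{i=1}^nd_i^2\bx_i\bx_i^\top .
\]
If $\bA$ and $\bm B_n$ converge, this is the conclusion of Theorem 3.1 of Mart\'in (2026). The conditions of Ghosh and Basu (2013), assumed there for $c>1$, are therefore not needed.

An estimator is said to be asymptotically normal if all the subsequential limit laws of its error multiplied by $\sqrt{N_n}$ are normal.

\begin{corollary}\label{cor-three}
Let $N_n\to\infty$. The following statements are equivalent.
\begin{enumerate}
\item[a)] $\delta_n\to0$.
\item[b)] The MLE is asymptotically normal.
\item[c)] $\hb$ is asymptotically normal for some $c\in[0,1]$ and some $\lambda>0$.
\item[d)] $\hb$ is asymptotically normal for all $\lambda>0$ and all $c<1+\frac1{2\lambda}$.
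\end{enumerate}
\end{corollary}

Another centring or scaling cannot restore normality. Indeed, suppose that $\bV=\bm m_n+\bm K_n\bm Z_n$, with $\bm m_n$ and $\bm K_n$ nonrandom and $\bm Z_n$ converging to a standard normal vector. Then part a) of Theorem~\ref{thm-main} forces $\bm m_n$ and $\bm K_n$ to be bounded, and all the limit laws of $\bV$ are normal.

\begin{remark}
For Hermite rank two, Theorem 1(ii) of Bardet and Surgailis (2013) assumes that $\max_i\sum_l|\rho_{il}|^2$ is bounded and that $\eta_K=\sup_nn^{-1}\sum_{|i-l|>K}|\rho_{il}|^2$ tends to zero as $K\to\infty$. The second assumption alone implies $\delta_n\to0$, since separating the band $|i-l|\le K$ from the rest of $\bP$ gives $\delta_n\le(2K+1)n^{-1/2}+\eta_K^{1/2}$. Neither assumption is needed here. If $\bP$ is block diagonal with $m_n$ copies of an arbitrary correlation matrix, then $\delta_n\le m_n^{-1/2}$, and part b) applies however slowly $m_n$ diverges.
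\end{remark}

\begin{remark}\label{rem-cluster}
Part c) is not a general property of functions of Hermite rank two. Let $k=0$, let $\lfloor n^{3/4}\rfloor$ of the variables $\xi_i$ coincide, and let the others be independent. Then $N_n\sim\sqrt n$, $\delta_n\to1$, and $s_n^{-1}\sum_ig(W_i)$ converges in law to $g(W)$ for every centred and square integrable $g$. If $\Phi$ is the standard normal distribution function, $g(w)=\Phi^{-1}(1-e^{-w})$ has Hermite rank two as a function of $\xi_i$, and the limit is exactly normal. In the same example $\bV$ converges to $h(W)/j_c(\lambda)$, so that the proof of part c) cannot be reduced to the quadratic term of the expansion.
\end{remark}

\begin{remark}
Part b) gives a standard normal limit for $\bm t^\top\bV/(\bm t^\top\bS\bm t)^{1/2}$ whenever $\bm t^\top\bS\bm t$ is bounded away from zero. For $k=0$ this always holds, since $\bS\ge1$. It holds for all $\bm t\ne\bm0$ if $\sum_l|\rho_{il}|^2\le K$ for every $i$ and $|\rho_{il}|^2\le r<1$ for $i\ne l$. In that case $s_n^2\le Kn$, the eigenvalues of the matrix $(|\rho_{il}|^{2m})$ are at least $\frac12$ as soon as $Kr^{m-1}\le\frac12$, and $\ell_m\ne0$ for some such $m$ because $h$ is not a polynomial. The other terms of (\ref{eq-Omega}) contribute positive semidefinite matrices.
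\end{remark}

\subsection{Non-normal limits}

The limit can be described explicitly when no pixel is correlated with too many others, in the following sense.
\begin{itemize}
\item[(C3)] $\max_i\sum_l|\rho_{il}|^2=o(s_n)$.
\end{itemize}
This condition implies $N_n\to\infty$, because $s_n^2\le n\max_i\sum_l|\rho_{il}|^2$. Let
\[
\bm Q_n=\frac1{s_n}\bA^{-1}\sum_{i=1}^nd_i\bx_i(W_i-1).
\]
This is a vector of quadratic forms in $\bm\xi$. Its covariance matrix $\bS^0$ is given by (\ref{eq-Sigma}) with $r$ in place of $\Omega_{c,\lambda}(r)$.

\begin{theorem}\label{thm-limit}
Let $\lambda>0$ and $c<1+\frac1{2\lambda}$.
\begin{enumerate}
\item[a)] Under (C3), $(\bm Q_n,\bV-\bm Q_n)\eqL(\bm Q_n,\bm Z_n)$, where $\bm Z_n\sim\mathcal N(\bm0,\bS-\bS^0)$ is independent of $\bm Q_n$.
\item[b)] Under (C3), part c) of Theorem~\ref{thm-main} holds without the restriction $0\le c\le1$.
\item[c)] If $\bm\xi$ is the restriction to a rectangle of a stationary field on $\mathbb Z^2$, which may change with $n$, then (C3) is equivalent to $N_n\to\infty$.
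\end{enumerate}
\end{theorem}

For $c=0$ the vector $\bm Q_n$ is the leading term of the normalized MLE. In the logarithmic scale, under (C3), the robust estimator thus behaves as the MLE plus an independent normal error, even when neither estimator is asymptotically normal. Asymptotic independence of this kind between terms of different orders is studied in Nourdin and Rosi\'nski (2014).

The restriction $c<1+\frac1{2\lambda}$ in Theorem~\ref{thm-main} cannot be relaxed, even for independent observations.

\begin{proposition}\label{prp-stable}
Let $\bP=\bm I_n$, $1+\frac1{2\lambda}\le c<1+\frac1\lambda$ and $\alpha=1/((c-1)\lambda)\in(1,2]$. If $\alpha=2$,
\[
\sqrt{n/\log n}\;(\hb-\bb)\eqL\mathcal N\big(\bm0,\;j_c^{-2}(\lambda)\bA^{-1}\bm B_n\bA^{-1}\big).
\]
If $\alpha<2$,
\[
n^{1-1/\alpha}(\hb-\bb)\eqL\frac{n^{-1/\alpha}}{j_c(\lambda)}\bA^{-1}\sum_{i=1}^nd_i\bx_i\,\Xi_i,
\]
where the $\Xi_i$ are independent stable variables with characteristic function $\exp\{-\Gamma(1-\alpha)(\ii t)^\alpha\}$.
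\end{proposition}

\section{Comparison of efficiency}\label{sec-eff}

Consider a homogeneous region, that is, $k=0$. The same analysis applies to each population of a one-way layout, whose estimating equations are separate. The variance (\ref{eq-Sigma}) becomes
\[
\omega_c(\lambda;\bP)=\frac{\sum_{i,l}\Omega_{c,\lambda}(|\rho_{il}|^2)}{\sum_{i,l}|\rho_{il}|^2},
\]
and the corresponding variance for the MLE equals one. This ratio therefore replaces the scalar factor $\omega_c(\lambda)=\omega_c(\lambda;\bm I_n)$.

\begin{proposition}\label{prp-eff}
Let $\varrho_m=s_n^{-2}\sum_{i,l}|\rho_{il}|^{2m}$, so that $1=\varrho_1\ge\varrho_2\ge\cdots>0$.
\begin{enumerate}
\item[a)] For $\lambda>0$, $c<1+\frac1{2\lambda}$ and every $\bP$,
\[
1\le\omega_c(\lambda;\bP)\le1+[\omega_c(\lambda)-1]\varrho_2\le\omega_c(\lambda).
\]
\item[b)] For fixed $c$, as $\lambda\to0^+$ and uniformly in $n$ and $\bP$,
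\[
\omega_c(\lambda;\bP)=1+\lambda^2\Big[(1+c)^2\varrho_2+(1-c)^2\sum_{m\ge3}\frac{\varrho_m}{(m-1)^2}\Big]+O(\lambda^3\varrho_2).
\]
Consequently there is an absolute constant $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$ and every $\bP$,
\[
\omega_0(\lambda;\bP)<\omega_{1/2}(\lambda;\bP)<\omega_1(\lambda;\bP).
\]
\end{enumerate}
\end{proposition}

A tuning parameter chosen to give a prescribed efficiency under independence thus gives at least that efficiency under any correlation of the speckle. The loss disappears if $\varrho_2\to0$, a phenomenon found by Beran (1991) for M-estimators of location with long memory. For $\bP=\bm I_n$ the bracket in part b) is $(1+c)^2+(\frac{\pi^2}6-1)(1-c)^2$, the function $\kappa(c)$ of Proposition 4.1 of Mart\'in (2026).

\section{Concluding remarks}\label{sec-concl}

For the exponential, Rayleigh and type I extreme value models, two numbers decide the first order behaviour of the minimum DPD estimators. The equivalent number of looks $N_n$ determines consistency and the rate, and $\delta_n$ determines whether the limit is normal. Among these models, the choice of the scale and of the tuning parameter affects the variance but not the validity of the normal approximation.

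Some questions are not settled here. For $c\notin[0,1]$ the necessity of $\delta_n\to0$ has been proved only under (C3). Under strong dependence, particular contrasts may converge faster than $\sqrt{N_n}$, and for them Theorem~\ref{thm-main} gives a degenerate limit. The results concern the solution identified in Theorem~\ref{thm-cons} and assume that model (\ref{eq-model}) is correct. Textured regions, and the estimation of $\bS$ when the correlations are unknown, require further work.

\section*{Appendix: Proofs}

\textbf{Notation.} The letter $C$ denotes constants which do not depend on $n$ or $\bP$ and may change from line to line. For a function $g$ on $(0,\infty)$, $\|g\|_p$ is the $L^p$ norm of $g(W)$, and $g$ is called centred if $\E[g(W)]=0$. By (C1) there are constants with $0<d_-\le d_i\le d_+$, and by (C2) the matrices $\bA$ and $\bA^{-1}$ are bounded for large $n$.

\medskip\noindent\textbf{(P1) Moments of $h$.} From $\int_0^\infty w^{a+m}e^{-(1+\lambda)w}dw=\Gamma(a+m+1)/(1+\lambda)^{a+m+1}$ one obtains, as in Mart\'in (2026),
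\[
\E[h(W)]=0,\qquad \E[(W-1)h(W)]=j_c(\lambda),\qquad \E[h^2(W)]=j_c(2\lambda)-e_c^2(\lambda).
\]
The first two identities hold for $a>-1$ and the third one for $a>-\frac12$. Moreover, $\|h\|_p<\infty$ whenever $pa>-1$, and so for some $p>1$.

\medskip\noindent\textbf{(P2) Laguerre expansions.} Let $\mathcal A$ be the Ornstein--Uhlenbeck generator, $\mathcal AF(\bm y)=\Delta F(\bm y)-\bm y^\top\nabla F(\bm y)$. On a function $g(w)$ of $w=(y_1^2+y_2^2)/2$ it acts as $2[wg''+(1-w)g']$, so that $L_m$ is an eigenfunction with eigenvalue $-2m$. Let $(\xi,\xi')$ be circular Gaussian with unit variances and correlation $\rho$. Mehler's formula and rotation invariance give the classical identity (Kibble, 1941)
\begin{equation}\label{eq-A-mehler}
\E[L_m(|\xi|^2)\mid\xi']=|\rho|^{2m}L_m(|\xi'|^2).
\end{equation}
Hence, for centred square integrable functions $g$ and $\tilde g$,
\begin{equation}\label{eq-A-cov}
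\E[g(|\xi|^2)\tilde g(|\xi'|^2)]=\sum_{m\ge1}\E[g(W)L_m(W)]\,\E[\tilde g(W)L_m(W)]\,|\rho|^{2m}.
\end{equation}
In particular, for real numbers with $|v_i|\le B$,
\begin{equation}\label{eq-A-var}
\E\Big[\Big(\sum_iv_ig(W_i)\Big)^2\Big]\le B^2\|g\|_2^2\,s_n^2 .
\end{equation}
If $N_n\to\infty$ and $g$ is only integrable, approximating it in $L^1$ by bounded functions and using (\ref{eq-A-var}) gives
\begin{equation}\label{eq-A-lln}
\frac1n\sum_iv_i\big(g(W_i)-\E[g(W)]\big)\longrightarrow0\quad\text{in }L^1 .
\end{equation}
The case $m=1$ of (\ref{eq-A-mehler}) and (P1) give, for all $a>-1$,
\begin{equation}\label{eq-A-cross}
\E[(|\xi|^2-1)\,h(|\xi'|^2)]=j_c(\lambda)|\rho|^2 .
\end{equation}
Finally, $\sum_mL_m(w)z^m=(1-z)^{-1}e^{-zw/(1-z)}$ in $L^2$ for $-1<z<1$. For square integrable $g$ this yields
\begin{equation}\label{eq-A-gen}
\sum_{m\ge0}\E[g(W)L_m(W)]\,z^m=\E[g((1-z)W)].
\end{equation}

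\medskip\noindent\textbf{(P3) Spectral representation.} Let $\mu_1\ge\cdots\ge\mu_n\ge0$ be the eigenvalues of $\bP$ and $(\varphi_{iq})$ a unitary matrix of eigenvectors. One may take
\[
\xi_i=\sum_{q=1}^n\sqrt{\mu_q}\,\varphi_{iq}\zeta_q,
\]
with $\zeta_1,\ldots,\zeta_n$ independent standard circular Gaussian variables. Here $\sum_q\mu_q^2=s_n^2$, $\mu_1=\delta_ns_n$, and for every $i$
\[
\sum_q\mu_q|\varphi_{iq}|^2=1,\qquad \sum_q\mu_q^2|\varphi_{iq}|^2=\sum_l|\rho_{il}|^2 .
\]
For $\varepsilon>0$ let $S_\varepsilon=\{q:\mu_q>\varepsilon s_n\}$, and let $\mathcal F_\varepsilon$ be the $\sigma$-field generated by $\zeta_q$, $q\in S_\varepsilon$.

\medskip\noindent\textbf{(P4) Quadratic forms.} The variable $R_n=s_n^{-1}\sum_id_i(W_i-1)$ has the distribution of $\sum_q\tilde\mu_q(|\zeta_q|^2-1)$, where $\tilde\mu_1\ge\tilde\mu_2\ge\cdots\ge0$ are the eigenvalues of the matrix $(\sqrt{d_id_l}\,\rho_{il}/s_n)$. They satisfy
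\[
\sum_q\tilde\mu_q^2\le d_+^2,\qquad d_-\delta_n\le\tilde\mu_1\le d_+\delta_n .
\]
The cumulant of order $m\ge2$ of $R_n$ is $(m-1)!\sum_q\tilde\mu_q^m$, so that each moment of $R_n$ is bounded in $n$. If $R_n$ has a normal limit along a subsequence, its third cumulant, which is at least $2d_-^3\delta_n^3$, tends to zero. Therefore $\delta_n\to0$ along that subsequence. The same statements hold with all the $d_i$ replaced by one.

\medskip\noindent\textbf{(P5) Vanishing covariances.} Let $X_n$ be bounded in $L^p$ for some $p>1$ and converge in probability to a constant $x$. Let $X_n'$ have mean zero and each of its moments bounded in $n$. Then $\E[X_nX_n']=\E[(X_n-x)X_n']\to0$ by H\"older's inequality, because $X_n\to x$ in $L^{p'}$ for $1<p'<p$.

\medskip\noindent\emph{Proof of Theorem~\ref{thm-cons}.} The argument also covers $\lambda=0$. Following Mart\'in (2026), let $g_0=h$ and $g_{m+1}(w)=c\lambda g_m(w)+wg_m'(w)$. The derivative in $y$ of $e^{-c\lambda y}g_m(Te^{-y})$ is $-e^{-c\lambda y}g_{m+1}(Te^{-y})$, and hence
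\[
\bm D_n(\bm b)=-\frac1n\frac{\partial\bm u(\bm b)}{\partial\bm b^\top}
=\frac1n\sum_ie^{-c\lambda\bx_i^\top\bm b}\,g_1\big(W_ie^{-\bx_i^\top(\bm b-\bb)}\big)\bx_i\bx_i^\top .
\]
Each of $g_0,g_1,g_2$ is a constant plus $w^ae^{-\lambda w}$ times a polynomial of degree at most three. Thus $\sup_{|y|\le M}|g_m(we^y)|\le C\bar g(w)$, where $\bar g(w)=1+w^a+w^{a+3}$ and $\|\bar g\|_1<\infty$. With $\Lambda_n=Cn^{-1}\sum_i\bar g(W_i)$, for $\|\bm b-\bb\|\le1$,
\begin{equation}\label{eq-A-D}
\|\bm D_n(\bm b)\|\le\Lambda_n,\qquad \|\bm D_n(\bm b)-\bm D_n(\bb)\|\le\Lambda_n\|\bm b-\bb\| .
\end{equation}
Since $a>-1$, $we^{-w}h(w)$ vanishes at zero and at infinity. Integration by parts and (P1) then give $\E[g_1(W)]=\E[(W-1)h(W)]=j_c(\lambda)$.

Suppose that $N_n\to\infty$. By (\ref{eq-A-lln}), in probability, $\bm u(\bb)/n\to\bm0$, $\bm D_n(\bb)-j_c(\lambda)\bA\to\bm0$, and $\Lambda_n$ converges to a constant. By (\ref{eq-A-D}) there are $r_0,\gamma>0$ such that, with probability tending to one, all the eigenvalues of $\bm D_n(\bm b)$ exceed $\gamma$ throughout the ball $\|\bm b-\bb\|\le r_0$. On this event the criterion is strictly convex on the ball, and
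\[
(\bm b-\bb)^\top\bm u(\bm b)/n\le\|\bm b-\bb\|\,\|\bm u(\bb)\|/n-\gamma\|\bm b-\bb\|^2 .
\]
With probability tending to one the right-hand side is negative on the boundary. The minimizer $\hb$ on the ball is then an interior point and the only zero of $\bm u$ in the ball. The same inequality gives $\|\hb-\bb\|\le\|\bm u(\bb)\|/(n\gamma)$, which proves consistency. Integrating $\bm D_n$ along the segment from $\bb$ to $\hb$ and using (\ref{eq-A-D}),
\begin{equation}\label{eq-A-lin}
\hb-\bb=\Big[\frac1{j_c(\lambda)}\bA^{-1}+o_P(1)\Big]\frac{\bm u(\bb)}n .
\end{equation}
The case $\lambda=0$ shows that the MLE is consistent. When both estimators are within $r_0/4$ of $\bb$, every solution outside the ball is farther from the MLE than $\hb$ is.

Conversely, suppose that there is a consistent sequence of solutions. As $\E[\Lambda_n]$ is constant, the first bound in (\ref{eq-A-D}) gives $\bm u(\bb)/n\to\bm0$ in probability. The first component of this vector, $X_n=n^{-1}\sum_id_ih(W_i)$, is bounded in $L^p$ for some $p>1$. Let $X_n'=n^{-1}\sum_l(W_l-1)$. By (\ref{eq-A-cross}), $\E[X_nX_n']\ge j_c(\lambda)d_-/N_n$, and by (P5) the left-hand side tends to zero. Hence $N_n\to\infty$. \hfill$\square$

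\medskip
The next lemma shows that the small eigenvalues contribute a term which is nearly normal and nearly independent of the rest, whatever $\bP$ is.

\begin{lemma}\label{lem-split}
Fix centred square integrable functions $g$ and $\tilde g$, and numbers $B>0$ and $t\in\mathbb R$. For $|v_i|,|\tilde v_i|\le B$ let
\[
F=\frac1{s_n}\sum_i[v_ig(W_i)+\tilde v_i\tilde g(W_i)],\qquad Y=\E[F\mid\mathcal F_\varepsilon],\qquad \sigma^2=\Var F-\Var Y .
\]
Then
\[
\big|\E[e^{\ii tF}]-\E[e^{\ii tY}]\,e^{-t^2\sigma^2/2}\big|\le\eta(\varepsilon),
\]
where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, and $\eta$ does not depend on $n$, on $\bP$ or on the coefficients.
\end{lemma}

\begin{proof}
By (\ref{eq-A-var}), changing $g$ and $\tilde g$ by centred functions of small $L^2$ norm changes $F$ and $Y$ in $L^2$, and also $\sigma=\|F-Y\|_{L^2}$, by uniformly small amounts. Since $\sigma\mapsto e^{-t^2\sigma^2/2}$ is $|t|$-Lipschitz, it is enough to consider centred functions which are a constant plus a smooth function with compact support in $(0,\infty)$. Then $F$ is a smooth function of $\bm\xi\in\mathbb C^n=\mathbb R^{2n}$ with bounded derivatives, and its Hessian is block diagonal with norm at most $C/s_n$.

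Let $\bm U$ and $\bm G$ be the real standard normal vectors formed by the real and imaginary parts of $\sqrt2\,\zeta_q$, for $q\in S_\varepsilon$ and $q\notin S_\varepsilon$ respectively. The vector $\bm\xi$ is the sum of a linear function of $\bm U$, with norm at most $\sqrt{s_n}$, and a linear function of $\bm G$, with norm at most $\sqrt{\varepsilon s_n}$. Writing $F=F(\bm U,\bm G)$, it follows that
\begin{equation}\label{eq-A-hess}
\|\nabla^2_{\bm G\bm G}F\|\le C\varepsilon,\qquad \|\nabla^2_{\bm G\bm U}F\|\le C\sqrt\varepsilon .
\end{equation}
By (P2), $\mathcal AF$ has the same form as $F$, with two other bounded centred functions. Thus (\ref{eq-A-var}) gives
\begin{equation}\label{eq-A-grad}
\E\|\nabla F\|^2=-\E[F\,\mathcal AF]\le C .
\end{equation}
The Gaussian Poincar\'e inequality, $\Var H\le\E\|\nabla H\|^2$, is now used three times.

Let $\sigma(\bm y)$ be the standard deviation of $F(\bm y,\bm G)$. The Poincar\'e inequality for $F(\bm y,\bm G)-F(\bm y',\bm G)$ and (\ref{eq-A-hess}) give $|\sigma(\bm y)-\sigma(\bm y')|\le C\sqrt\varepsilon\,\|\bm y-\bm y'\|$. A second application gives $\Var\sigma(\bm U)\le C\varepsilon$. Since $\sigma^2=\E[\sigma^2(\bm U)]$,
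\begin{equation}\label{eq-A-sigma}
\E|\sigma(\bm U)-\sigma|\le C\sqrt\varepsilon .
\end{equation}

Next fix $\bm y$, and let $H(\bm G)=F(\bm y,\bm G)-\E[F(\bm y,\bm G)]$. With an independent copy $\bm G'$ of $\bm G$, define
\[
J=\nabla H(\bm G)^\top\int_0^1\E\big[\nabla H(r\bm G+\sqrt{1-r^2}\,\bm G')\mid\bm G\big]\,dr .
\]
The Gaussian covariance identity gives $\E[J]=\sigma^2(\bm y)$ and $\E[He^{\ii tH}]=\ii t\E[Je^{\ii tH}]$. By (\ref{eq-A-hess}) and the Poincar\'e inequality, $\Var J\le C\varepsilon^2\E\|\nabla H\|^2$. The characteristic function $\phi$ of $H$ satisfies $|\phi'(t)+t\sigma^2(\bm y)\phi(t)|\le|t|\sqrt{\Var J}$. Integrating the derivative of $\phi(t)e^{t^2\sigma^2(\bm y)/2}$ yields
\[
|\phi(t)-e^{-t^2\sigma^2(\bm y)/2}|\le\tfrac12t^2\sqrt{\Var J}\le Ct^2\varepsilon\,(\E\|\nabla H\|^2)^{1/2}.
\]
Averaging over $\bm y=\bm U$, and using (\ref{eq-A-grad}) and (\ref{eq-A-sigma}),
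\[
\E\Big|\E[e^{\ii t(F-Y)}\mid\mathcal F_\varepsilon]-e^{-t^2\sigma^2/2}\Big|\le C(t^2\varepsilon+|t|\sqrt\varepsilon).
\]
The lemma follows because $Y$ is $\mathcal F_\varepsilon$-measurable.
\end{proof}

The two following lemmas control the contribution of the large eigenvalues, and they use the particular form of $h$. Let $0\le c\le1$, so that $0\le a\le\lambda$. The function $f(z)=h(|z|^2)$ on $\mathbb C=\mathbb R^2$ is bounded and H\"older continuous with exponent $\nu$, where $\nu=\frac12$ if $a=0$ and $\nu=\min\{2a,\frac12\}$ otherwise. For a standard circular Gaussian variable $\zeta$ and $0\le v\le1$, let
\[
f_v(z)=\E[f(z+\sqrt{1-v}\,\zeta)].
\]
This function is jointly continuous in $(v,z)$. For $v<1$ it is smooth and satisfies $\partial_vf_v+\frac14\Delta f_v=0$.

\begin{lemma}\label{lem-point}
Let $\lambda>0$, $0\le c\le1$ and $\chi(v)=v(1-v)^{\nu-1}$. There are constants $C_1,C_2>0$ such that
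\[
\|\nabla f_v(z)\|^2\le C_1f_v(z)+C_2\,\chi(v),\qquad z\in\mathbb C,\quad 0\le v<1 .
\]
\end{lemma}

\begin{proof}
It is first shown that $f_0\ge0$. The distribution of $|z+\zeta|^2$ is a Poisson mixture of the gamma distributions with unit scale and shapes $m+1$, $m\ge0$. Let
\[
\pi_m=\prod_{l=1}^m\frac{l+a}{l(1+\lambda)},
\]
which lies in $(0,1]$ because $0\le a\le\lambda$. Since $a-\lambda=-c\lambda$, the mean of $h$ under the gamma distribution with shape $m+1$ is
\[
\frac{\Gamma(a+m+1)}{m!\,(1+\lambda)^{a+m+2}}(m-c\lambda)-e_c(\lambda)
=\frac{\Gamma(a+1)}{(1+\lambda)^{a+2}}\big[m\pi_m+c\lambda(1-\pi_m)\big]\ge0 .
\]
Hence $f_0\ge0$.

As $f$ is bounded, the derivatives of $f_v$ up to the third order are bounded uniformly in $z$ and $v\le\frac12$. Let $B>0$ bound the norm of the Hessian of $f_0$. Taylor's formula gives
\[
0\le f_0\big(z-\nabla f_0(z)/B\big)\le f_0(z)-\|\nabla f_0(z)\|^2/(2B),
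\]
that is, $\|\nabla f_0\|^2\le2Bf_0$, which is the inequality of Glaeser (1963). For $v\le\frac12$ the heat equation gives $|f_v-f_0|\le Cv$ and $\|\nabla f_v-\nabla f_0\|\le Cv$. Therefore
\[
\|\nabla f_v\|^2\le4Bf_0+Cv^2\le4Bf_v+Cv\le4Bf_v+C\chi(v).
\]
For $v>\frac12$, differentiation of the Gaussian kernel gives
\[
\nabla f_v(z)=\frac2{\sqrt{1-v}}\E\big[\big(f(z+\sqrt{1-v}\,\zeta)-f(z)\big)\zeta\big].
\]
By H\"older continuity, $\|\nabla f_v\|^2\le C(1-v)^{\nu-1}\le2C\chi(v)$. In this range $f_v$ is bounded and $\chi(v)\ge\frac12$, so that again $\|\nabla f_v\|^2-4Bf_v\le C\chi(v)$. The statement holds with $C_1=4B$.
\end{proof}

\begin{lemma}\label{lem-tail}
Let $\lambda>0$, $0\le c\le1$ and $\Psi(y)=\min\{y^2,y^{2-\nu}\}$. For $S\subset\{1,\ldots,n\}$ let
\[
Y_S=\E\Big[\sum_id_ih(W_i)\Bigm|\zeta_q,\ q\in S\Big].
\]
There is a constant $C$, depending only on $c$, $\lambda$ and $d_+$, such that for all $\bP$, $S$ and $t>0$,
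\[
\log\E[e^{-tY_S}]\le C\sum_{q\in S}\Psi(t\mu_q).
\]
\end{lemma}

\begin{proof}
Indices with $\mu_q=0$ may be removed from $S$. Let $\zeta_q=B_q(1)$, where the $B_q$ are independent complex Brownian motions with $\E|B_q(u)|^2=u$. Let $\vartheta(y)=y^2/(1+y)^2$, which increases from zero to one. For $\tau\ge0$ define
\[
X_i(\tau)=\sum_{q\in S}\sqrt{\mu_q}\,\varphi_{iq}B_q(\vartheta(\tau\mu_q)),\qquad
v_i(\tau)=\sum_{q\in S}\mu_q|\varphi_{iq}|^2\vartheta(\tau\mu_q)<1,
\]
\[
\mathcal M(\tau)=\sum_id_if_{v_i(\tau)}(X_i(\tau)).
\]
The variable $\xi_i-X_i(\tau)$ is circular Gaussian with variance $1-v_i(\tau)$, and it is independent of the paths $\{B_q(u):u\le\vartheta(\tau\mu_q),\ q\in S\}$. Hence $\mathcal M(\tau)$ is the conditional expectation of $\sum_id_ih(W_i)$ given those paths. It is a bounded continuous martingale, with $\mathcal M(0)=0$ and $\mathcal M(\tau)\to Y_S$ as $\tau\to\infty$.

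\emph{The quadratic variation.} Identify $\nabla f_{v_i(\tau)}(X_i(\tau))$ with a complex number $\gamma_i$. By It\^o's formula, $d\mathcal M=\sum_id_i\operatorname{Re}(\overline{\gamma_i}\,dX_i)$. Since $y^2\vartheta'(y)=2y^3/(1+y)^3\le2$ and $(\varphi_{iq})$ is unitary,
\[
\frac{d\langle\mathcal M\rangle}{d\tau}
=\frac12\sum_{q\in S}\mu_q^2\,\vartheta'(\tau\mu_q)\Big|\sum_id_i\overline{\gamma_i}\varphi_{iq}\Big|^2
\le\frac1{\tau^2}\sum_id_i^2|\gamma_i|^2\le\frac{d_+}{\tau^2}\sum_id_i|\gamma_i|^2 .
\]
By Lemma~\ref{lem-point}, the last sum is at most $C_1\mathcal M(\tau)+C_2d_+\sum_i\chi(v_i(\tau))$.

The function $\chi$ is convex on $[0,1)$, since its power series has nonnegative coefficients, and $\chi(0)=0$. For each $i$ the weights $\mu_q|\varphi_{iq}|^2$, $q\in S$, add up to at most one. Jensen's inequality and $\sum_i|\varphi_{iq}|^2=1$ give
\[
\sum_i\chi(v_i(\tau))\le\sum_{q\in S}\mu_q\,\chi(\vartheta(\tau\mu_q)).
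\]
Also $\chi(\vartheta(y))\le y^2(1+y)^{-1-\nu}$, because $1-\vartheta(y)\ge1/(1+y)$. With $K=d_+C_1/2$, these bounds combine into
\begin{equation}\label{eq-A-qv}
\frac{d\langle\mathcal M\rangle}{d\tau}\le\frac{2K}{\tau^2}\,[\mathcal M(\tau)+\mathcal H(\tau)],\qquad
\mathcal H(\tau)=\frac{C_2d_+}{C_1}\sum_{q\in S}\frac{\mu_q(\tau\mu_q)^2}{(1+\tau\mu_q)^{1+\nu}} .
\end{equation}

\emph{The exponential bound.} Let $p(\tau)=t\tau/(\tau+Kt)$. It increases from $0$ to $t$ and satisfies $p'=Kp^2/\tau^2$. By (\ref{eq-A-qv}), $\frac12p^2\,d\langle\mathcal M\rangle\le p'(\mathcal M+\mathcal H)\,d\tau$. Integration by parts then gives, for every $u>0$,
\begin{align*}
-p(u)\mathcal M(u)&=-\int_0^up\,d\mathcal M-\int_0^up'\mathcal M\,d\tau\\
&\le-\int_0^up\,d\mathcal M-\frac12\int_0^up^2\,d\langle\mathcal M\rangle+\int_0^\infty p'\mathcal H\,d\tau .
\end{align*}
The exponential of the sum of the first two terms in the last line is a positive local martingale which starts at one, so its expectation is at most one. The third term is nonrandom. Letting $u\to\infty$, and substituting $y=\tau\mu_q$ in each term of $\mathcal H$,
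\[
\log\E[e^{-tY_S}]\le\int_0^\infty p'\mathcal H\,d\tau
=C\sum_{q\in S}(t\mu_q)^2\int_0^\infty\frac{y^2}{(y+Kt\mu_q)^2}\,\frac{dy}{(1+y)^{1+\nu}} .
\]
The last integral is at most $1/\nu$. It is also at most $\int_0^\infty y^{1-\nu}(y+Kt\mu_q)^{-2}dy=C(t\mu_q)^{-\nu}$. These two bounds give the statement.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm-main}.} By (P1) and (\ref{eq-A-var}), $\bm u(\bb)/s_n$ is bounded in $L^2$. Since $\sqrt{N_n}=n/s_n$, (\ref{eq-A-lin}) gives
\begin{equation}\label{eq-A-V}
\bV=\frac1{j_c(\lambda)s_n}\bA^{-1}\sum_id_i\bx_ih(W_i)+o_P(1).
\end{equation}
By (\ref{eq-A-cov}) the leading term has covariance matrix $\bS$. As the model has an intercept, the first component of $j_c(\lambda)\bA\bV$ is $F_n+o_P(1)$, where
\[
F_n=\frac1{s_n}\sum_id_ih(W_i).
\]

a) Boundedness in probability follows from (\ref{eq-A-V}). Suppose that a subsequence of $\bV$ converges in probability to a constant. Along a further subsequence $\bA$ converges, and so $F_n$ converges in probability to a constant. Let $X_n'=s_n^{-1}\sum_l(W_l-1)$. By (P4) and (P5), $\E[F_nX_n']\to0$. This is impossible, since (\ref{eq-A-cross}) gives $\E[F_nX_n']\ge j_c(\lambda)d_-$.

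b) Apply Lemma~\ref{lem-split} to a fixed linear combination of the components of the leading term of (\ref{eq-A-V}). Once $\delta_n\le\varepsilon$, the set $S_\varepsilon$ is empty, so that $Y=0$ and $\sigma^2$ is the variance of the linear combination. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the statement.

c) Suppose that the statement is false. There is then a subsequence along which $\bV$ has a normal limit, $\bA$ converges, and $\mu_q/s_n\to\mu_q^*$ for every $q$, with $\mu_1^*=\lim\delta_n>0$. All the limits below are taken along it. The variable $F_n$ has a normal limit, possibly degenerate, and $\sum_q(\mu_q^*)^2\le1$ by Fatou's lemma.

Choose integers $K_n\le n$ which tend to infinity so slowly that
\begin{equation}\label{eq-A-slow}
\sum_{q\le K_n}|\mu_q/s_n-\mu_q^*|\to0,
\end{equation}
and let $\varepsilon_n=K_n^{-1/2}$. Since $\sum_q\mu_q^2=s_n^2$, the set $S_{\varepsilon_n}$ is contained in $\{1,\ldots,K_n\}$. It contains the index $1$ for large $n$. Let
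\[
Y_n=\E[F_n\mid\mathcal F_{\varepsilon_n}],\qquad \sigma_n^2=\Var F_n-\Var Y_n .
\]
The sequence $Y_n$ is bounded in $L^2$ and $\sigma_n$ is bounded. Passing to a further subsequence, $Y_n$ converges in law to some $Y$ and $\sigma_n\to\sigma$. By Lemma~\ref{lem-split},
\[
\lim\E[e^{\ii tF_n}]=\E[e^{\ii tY}]\,e^{-t^2\sigma^2/2},\qquad t\in\mathbb R .
\]
The left-hand side is a normal characteristic function. Dividing by the last factor shows that $Y$ is normal or constant.

Now apply Lemma~\ref{lem-tail} with $S=S_{\varepsilon_n}$ and with $t/s_n$ in place of $t$. The function $\Psi$ is Lipschitz on bounded intervals, so Fatou's lemma and (\ref{eq-A-slow}) give, for every $t>0$,
\[
\log\E[e^{-tY}]\le C\sum_{q\ge1}\Psi(t\mu_q^*)=Ct^2\sum_{q:\,\mu_q^*>0}(\mu_q^*)^2\min\{1,(t\mu_q^*)^{-\nu}\}.
\]
By dominated convergence the right-hand side is $o(t^2)$ as $t\to\infty$. The left-hand side equals $-t\E[Y]+\frac12t^2\Var Y$. Hence $\Var Y=0$, and $Y_n$ converges in probability to a constant.

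By (P5), $\E[Y_n(|\zeta_1|^2-1)]\to0$. On the other hand, $\zeta_1$ is $\mathcal F_{\varepsilon_n}$-measurable for large $n$, and (\ref{eq-A-cross}) gives
\[
\E[Y_n(|\zeta_1|^2-1)]=\E[F_n(|\zeta_1|^2-1)]=\frac{j_c(\lambda)}{s_n}\sum_id_i\,\mu_1|\varphi_{i1}|^2\ge j_c(\lambda)\,d_-\,\delta_n .
\]
The right-hand side has a positive limit, which is a contradiction. \hfill$\square$

\medskip\noindent\emph{Proof of Corollary~\ref{cor-three}.} Part b) of Theorem~\ref{thm-main}, whose proof is also valid for $\lambda=0$, shows that a) implies b) and d). Clearly d) implies c). Under c), every subsequence of $\bV$ has a further subsequence with a normal limit, and part c) of the theorem gives a). Under b), the same argument applies with (\ref{eq-A-V}) for $\lambda=0$ and with (P4) in place of part c). \hfill$\square$

\medskip\noindent\emph{Proof of Theorem~\ref{thm-limit}.} a) The function $g(w)=h(w)/j_c(\lambda)-(w-1)$ is orthogonal to $L_0$ and $L_1$. By (\ref{eq-A-V}),
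\[
\bV=\bm Q_n+\bm H_n+o_P(1),\qquad \bm H_n=\frac1{s_n}\bA^{-1}\sum_id_i\bx_ig(W_i).
\]
By (\ref{eq-A-cov}), $\bm H_n$ is uncorrelated with $\bm Q_n$ and has covariance matrix $\bS-\bS^0$.

Fix $\varepsilon>0$. Let $\bm\xi'$ and $\bm H_n'$ be obtained from $\bm\xi$ and $\bm H_n$ by replacing the $\zeta_q$ with $q\notin S_\varepsilon$ by independent copies. The correlations
\[
\rho_{il}'=\E[\xi_i\overline{\xi_l'}]=\sum_{q\in S_\varepsilon}\mu_q\varphi_{iq}\overline{\varphi_{lq}}
\]
satisfy $\sum_{i,l}|\rho_{il}'|^2\le s_n^2$ and $|\rho_{il}'|^2\le\rho_{ii}'\rho_{ll}'$. By (P3) they also satisfy $\rho_{ii}'\le(\varepsilon s_n)^{-1}\sum_l|\rho_{il}|^2$. Thus (\ref{eq-A-cov}) and (C3) give
\begin{equation}\label{eq-A-H}
\E\big\|\E[\bm H_n\mid\mathcal F_\varepsilon]\big\|^2=\E[\bm H_n^\top\bm H_n']\le\frac C{s_n^2}\sum_{i,l}|\rho_{il}'|^4\le C\max_i(\rho_{ii}')^2\to0 .
\end{equation}

Fix vectors $\bm t_1$ and $\bm t_2$, and let $Y_n=\E[\bm t_1^\top\bm Q_n\mid\mathcal F_\varepsilon]$ and $\sigma_n^2=\Var(\bm t_1^\top\bm Q_n)-\Var Y_n$. By Lemma~\ref{lem-split} and (\ref{eq-A-H}),
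\[
\Big|\E\big[e^{\ii\bm t_1^\top\bm Q_n+\ii\bm t_2^\top\bm H_n}\big]-\E[e^{\ii Y_n}]\,e^{-\sigma_n^2/2}\,e^{-\bm t_2^\top(\bS-\bS^0)\bm t_2/2}\Big|\le\eta(\varepsilon)+o(1).
\]
The same lemma shows that $\E[e^{\ii Y_n}]e^{-\sigma_n^2/2}$ is within $\eta(\varepsilon)$ of $\E[e^{\ii\bm t_1^\top\bm Q_n}]$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves a).

b) Suppose that $\bV$ has a normal limit along a subsequence on which $\delta_n$ is bounded away from zero. Along a further subsequence, $\bA$ and $\bS-\bS^0$ converge and $\bm Q_n$ converges in law. By a) and division of the characteristic functions, the limit of $\bm Q_n$ is normal. The first component of $\bA\bm Q_n$ is the variable $R_n$ of (P4). Hence $\delta_n\to0$ along this subsequence, which is a contradiction.

c) Let $\mathcal R$ be the rectangle, and let $\mathcal R'$ be the union of the nine disjoint translates of $\mathcal R$ which form a $3\times3$ block centred at $\mathcal R$. For $i,i'\in\mathcal R$, the set $\mathcal R-i$ is contained in $\mathcal R'-i'$. By stationarity, $\sum_{l\in\mathcal R}|\rho_{il}|^2\le\sum_{l\in\mathcal R'}|\rho_{i'l}|^2$. Summing over $i'$ and applying the Cauchy--Schwarz inequality to each translate,
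\[
n\sum_{l\in\mathcal R}|\rho_{il}|^2\le\operatorname{Cov}\Big(\sum_{i'\in\mathcal R}W_{i'},\sum_{l\in\mathcal R'}W_l\Big)\le9s_n^2 .
\]
Therefore $\max_i\sum_{l\in\mathcal R}|\rho_{il}|^2\le9s_n/\sqrt{N_n}$. The reverse implication was noted after (C3). \hfill$\square$

\medskip\noindent\emph{Proof of Proposition~\ref{prp-stable}.} Here $a=-1/\alpha$. The function $h$ is bounded above, it is bounded outside every neighbourhood of zero, and $h(w)\sim-w^{-1/\alpha}$ as $w\to0$. Hence $P(h(W)<-y)\sim y^{-\alpha}$ as $y\to\infty$. Since $h$ is centred, as $t\to0$,
\[
\E[e^{\ii th(W)}]-1=\ii t\int_0^\infty(1-e^{-\ii ty})P(h(W)<-y)\,dy+O(t^2).
\]
As usual for domains of attraction (Feller, 1971, Chapter XVII), this gives
\[
\log\E[e^{\ii th(W)}]\sim
\begin{cases}-\Gamma(1-\alpha)(\ii t)^\alpha,&1<\alpha<2,\\ -t^2\log(1/|t|),&\alpha=2.\end{cases}
\]
Let the real numbers $v_i$ be uniformly bounded. For $\alpha<2$, by independence,
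\[
\E\exp\Big\{\ii n^{-1/\alpha}\sum_iv_ih(W_i)\Big\}=\exp\Big\{-\frac{\Gamma(1-\alpha)}n\sum_i(\ii v_i)^\alpha+o(1)\Big\}.
\]
For $\alpha=2$, since $v_i^2\log|v_i|$ is bounded,
\[
\E\exp\Big\{\ii(n\log n)^{-1/2}\sum_iv_ih(W_i)\Big\}=\exp\Big\{-\frac1{2n}\sum_iv_i^2+o(1)\Big\}.
\]
Take $v_i=d_i\bm t^\top\bA^{-1}\bx_i/j_c(\lambda)$ for a fixed vector $\bm t$. The approximating laws in the statement form tight sequences, so the normalized linear terms are bounded in probability by L\'evy's continuity theorem. The result now follows from (\ref{eq-A-lin}). \hfill$\square$

\medskip\noindent\emph{Proof of Proposition~\ref{prp-eff}.} By (\ref{eq-Omega}),
\begin{equation}\label{eq-A-eff}
\omega_c(\lambda;\bP)=1+\frac1{j_c^2(\lambda)}\sum_{m\ge2}\ell_m^2\varrho_m,\qquad
\frac1{j_c^2(\lambda)}\sum_{m\ge2}\ell_m^2=\omega_c(\lambda)-1 .
\end{equation}
Part a) follows from $0\le\varrho_m\le\varrho_2\le1$ for $m\ge2$.

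For part b), let $\lambda$ be so small that $|a|\le\frac14$. The second derivative in $\lambda$ of $(w-1)w^ae^{-\lambda w}$ is bounded in absolute value by the square integrable function
\[
|w-1|\,(|1-c||\log w|+w)^2\,(w^{1/4}+w^{-1/4}).
\]
Hence, up to an additive constant, $h(w)=w-1+\lambda g(w)+O(\lambda^2)$ in $L^2$, where $g(w)=(w-1)[(1-c)\log w-w]$. Up to a polynomial of degree one in $z$,
\[
\E[g((1-z)W)]=-(1-c)z\log(1-z)-2z^2 .
\]
By (\ref{eq-A-gen}), the Laguerre coefficient of $g$ is $-(1+c)$ for $m=2$ and $(1-c)/(m-1)$ for $m\ge3$. The expansion follows from (\ref{eq-A-eff}), using $j_c(\lambda)=1+O(\lambda)$, $\varrho_m\le\varrho_2$ and the Cauchy--Schwarz inequality.

Finally, $\sum_{m\ge3}\varrho_m/(m-1)^2\le(\frac{\pi^2}6-1)\varrho_2$. On $[0,1]$ the derivative in $c$ of the bracket in b) is therefore at least $2(2-\frac{\pi^2}6)\varrho_2>0$. Since the remainder is $O(\lambda^3\varrho_2)$, the three values are strictly ordered for all $\lambda$ below an absolute constant. \hfill$\square$

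\end{document}
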